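# Dominating ordinary least squares under arbitrary heteroskedasticity and non-normality in low-leverage designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with errors that are only assumed to be independent, with mean zero and finite variances. We construct a corrected model averaging estimator whose exact mean squared error is smaller than that of ordinary least squares for every coefficient vector and all such errors, unless the errors all vanish. Each regressor group after the first must have at least three members, and the design must satisfy a small-leverage condition and a linkage condition. For symmetric errors, a variant also dominates. With bounded kurtosis and variance ratios, this variant approaches the best model average as groups grow and leverage falls. The usual Mallows, robust Mallows and jackknife weights do not give such dominance in general.

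*JEL classification:* C13, C21

*Keywords:* Finite sample; Heteroskedasticity; Inadmissibility; Mean squared error; Model averaging

## 1. Introduction

Least squares model averaging is usually justified by comparison with the best fixed weights. This is so for Mallows model averaging (Hansen, 2007; Wan et al., 2010) and for its versions under heteroskedasticity, jackknife model averaging (Hansen and Racine, 2012) and robust Mallows averaging (Liu and Okui, 2013). Peng (2026) gives sharp finite-sample bounds of this kind. Such bounds contain a positive remainder, so they cannot show that averaging never loses to ordinary least squares (OLS) in the full model. Hansen (2014) proved that property asymptotically for nested groups of at least four regressors. Zhang, Ullah and Zhao (2016) proved an exact version for normal homoskedastic errors, and left other errors as an open problem.

The literature descending from James and Stein (1961) does not settle this problem. Results for non-normal errors use a known distribution, spherical symmetry or moment restrictions (Brown, 1966; Shinozaki, 1984; Brandwein and Strawderman, 2012; Fathi et al., 2022). Exact results for unknown unequal variances use normality and independent chi-squared or Wishart estimates (Berger and Bock, 1976; Gleser, 1986). Asymptotic results for shrinkage require the trace of a covariance matrix to exceed a multiple of its largest eigenvalue (Hansen, 2016). The reweighting methods of Cragg (1983) and Romano and Wolf (2017) are also justified asymptotically.

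When each observation has its own unknown distribution, there are two basic obstacles. The OLS error may be nearly one-dimensional, in which case there is no Stein effect. Also, skewness correlates the estimated weights with the OLS error, and for large coefficients this effect exceeds the gain from shrinkage.

This paper shows that OLS can nevertheless be dominated in mean squared error (MSE). Under two conditions on the design, and for groups of at least three regressors, one estimator improves on OLS for all coefficients and all independent mean-zero errors with finite variances, not all zero. It needs no bound on variance ratios, skewness or kurtosis. To our knowledge, no exact dominance result was available for this class of errors. The idea is that the error distributions that defeat shrinkage leave information about the OLS error in the residuals, and that this information can pay for the loss. For symmetric errors we combine dominance with an oracle inequality.

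Section 2 defines the estimators and the design conditions. Section 3 states the MSE results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Estimation

Consider the model

$$y_i=x_i^\top\beta+e_i,\qquad e_1,\dots,e_n\ \text{independent},\quad Ee_i=0,\quad \sigma_i^2=Ee_i^2<\infty. \tag{2.1}$$

The $n\times p$ design $X$ is fixed and has full column rank. Write $\mathrm{MSE}(\hat\beta)=E|X\hat\beta-X\beta|^2$, where $|\cdot|$ is the Euclidean norm.

The regressors form $M\ge2$ groups of sizes $k_1,\dots,k_M$. The first group, which may be empty, belongs to every candidate model. Let $P_m$ project onto the first $m$ groups. Put $P=P_M$, $N=I-P$, $h_i=P_{ii}$ and $\hat e=Ny$.

For $m\ge2$, let the $n\times k_m$ matrix $U_m$ be an orthonormal basis of the range of $P_m-P_{m-1}$. We drop the index $m$ when discussing one group. Let $u_i^\top$ be the $i$th row of $U$, and put

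$$q_i=|u_i|^2,\qquad z=U^\top y,\qquad \theta=U^\top X\beta,\qquad \varepsilon=U^\top e,\qquad V=\sum_iq_i\sigma_i^2 .$$

All our estimators have the form $X\hat\beta=Py-\sum_{m\ge2}U_mg_m$. By orthogonality,

$$\mathrm{MSE}(\hat\beta_{\rm OLS})-\mathrm{MSE}(\hat\beta)=\sum_{m\ge2}E\big(2\varepsilon_m^\top g_m-|g_m|^2\big). \tag{2.2}$$

The average $\hat\beta(w)$ of the nested fits, with fixed weights $w$ in the simplex, has $g_m=(w_1+\dots+w_{m-1})z_m$. Maximizing each term of (2.2) gives

$$\mathrm{MSE}(\hat\beta_{\rm OLS})-\inf_w\mathrm{MSE}(\hat\beta(w))\le \mathcal G:=\sum_{m\ge2}\frac{V_m^2}{V_m+|\theta_m|^2}, \tag{2.3}$$

with $0/0=0$.

We impose two conditions on each group $m\ge2$. They involve only $X$.

**Condition 1 (small leverage, constant $\eta$).** For all $j$, $q_j>0$ and $\sum_iq_iP_{ij}^2\le\eta q_j$.

**Condition 2 (linkage, constant $\kappa\ge1$).** There are linear maps $F_1,\dots,F_n$ from the traceless symmetric $k\times k$ matrices to $\mathbb R^k$ such that, for all such matrices $A$ and all $j$,

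$$\sum_iF_i[A]\,x_i^\top=0,\qquad u_j^\top F_j[A]=u_j^\top Au_j,\qquad \|F_j\|^2\le\kappa^2q_j .$$

Here $\|\cdot\|$ is the Hilbert–Schmidt (Frobenius) norm. If $UU^\top=P$ and $X$ has no zero row, Condition 1 holds with $\eta=\max_ih_i$.

To interpret Condition 2, put $F=\sum_j\hat e_jF_j$, which equals $\sum_je_jF_j$. Then $E(\varepsilon^\top F[A])=\operatorname{tr}\{A\operatorname{Cov}(z)\}$. Thus any departure of $\operatorname{Cov}(z)$ from sphericity makes the residuals informative about the OLS error. Appendix A.3 constructs the maps $F_j$ by solving a linear system.

Let $\bar u_j=u_j/\sqrt{q_j}$. For $a\in\mathbb R^n$ and a symmetric $k\times k$ matrix $B$, define

$$S(a)=\sum_ja_j^2\bar u_j\bar u_j^\top,\qquad J(a)=\sum_ja_j|a_j|\bar u_j,$$

$$B^c=(\operatorname{tr}B)I-B,\qquad B^\circ=B-\frac{\operatorname{tr}B}{k}I .$$

With $v_j=\sqrt{q_j}\,\hat e_j$, the matrix $\hat S=S(v)$ is White's (1980) estimator of $\operatorname{Cov}(z)$. We also use the unbiased estimator of Hartley, Rao and Kiefer (1969),

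$$\tilde S=\sum_j\tilde s_ju_ju_j^\top,\qquad \tilde s=(N\odot N)^{-1}(\hat e\odot\hat e),$$

where $\odot$ is the entrywise product. The inverse exists under Condition 1 with $\eta\le1/36$.

For constants $K,\lambda>0$, the **corrected averaging estimator** $\hat\beta_{\rm C}$ uses $\lambda g$ in each group, where

$$g=\frac{\tilde S^cz+1000\,F[\hat S^\circ]+1.1\sqrt K\,|v|\,J(v)}{|z|^2+\|F\|^2+K|v|^2}, \tag{2.4}$$

and $g=0$ if $v=0$.

The part $(\operatorname{tr}\tilde S)z$ of the numerator moves weight from model $m$ to model $m-1$. The other parts are corrections, so $\hat\beta_{\rm C}$ is not a convex combination of the nested fits. The part $-\tilde Sz$ cancels the effect of skewness when $\theta$ is large, and the term in $J$ offsets it when $\theta$ is moderate. The term in $F$, which is in the spirit of Cragg (1983), gains when $\operatorname{Cov}(z)$ is far from spherical.

For a further constant $\varrho>0$, the **switching estimator** $\hat\beta_{\rm S}$ uses

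$$g^{\rm R}=\min\{1,|v|^2/|z|^2\}\,z\quad\text{if }\|\hat S\|\le\varrho\operatorname{tr}\hat S,\qquad \lambda g\quad\text{otherwise}. \tag{2.5}$$

Apart from a degrees-of-freedom factor, $g^{\rm R}$ is the robust Mallows rule applied to one group.

## 3. MSE comparison

We first show that the existing weights are not enough, whatever the group size.

**Proposition 1.** *Let $M=2$ and $\max_ih_i<1$.*

*(a) Put $D_m=\operatorname{diag}\{1/(1-(P_m)_{ii})\}$ and suppose that $ND_1D_2U\ne0$. Under homoskedastic normal errors, jackknife model averaging has larger MSE than OLS for some $\beta$.*

*(b) Give the small model the weight $\min\{1,\sum_ic_i\hat e_i^2/|z|^2\}$, where the $c_i\ge0$ are constants and $c_jq_j>0$ for some $j$. This covers the Mallows and robust Mallows weights. The average has larger MSE than OLS for some $\beta$ and some normal errors with positive variances.*

The proof is in Appendix A.1. Our main result is the following.

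**Theorem 1.** *There are absolute constants $K_0,\lambda_0>0$, and for each $\kappa\ge1$ a constant $\eta_0(\kappa)>0$, with the following property. Suppose that every group $m\ge2$ has $k_m\ge3$ and satisfies Conditions 1 and 2 with $\eta\le\eta_0(\kappa)$. Let $K=K_0\kappa^4$ and $0<\lambda\le\lambda_0$. Then, for every $\beta$ and all errors satisfying (2.1),*

$$\mathrm{MSE}(\hat\beta_{\rm OLS})-\mathrm{MSE}(\hat\beta_{\rm C})\ \ge\ \frac{\lambda}{200K}\,\mathcal G .$$

*In particular, $\mathrm{MSE}(\hat\beta_{\rm C})<\mathrm{MSE}(\hat\beta_{\rm OLS})$ unless all $\sigma_i$ are zero.*

The proof is in Appendix A.2. By (2.3), the estimator secures a fixed fraction of the gain of the best model average, uniformly over coefficients and error distributions.

The number three cannot be lowered in general. For $p\le2$, OLS is admissible under homoskedastic normal errors (James and Stein, 1961).

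The design conditions hold in standard settings.

**Proposition 2.** *Let $k_m\ge3$ for $m\ge2$.*

*(a) Suppose that $X$ has entries $\pm1$, possibly with an intercept in the first group, and that every product of one to four distinct non-constant columns sums to zero. Then Conditions 1 and 2 hold with $\eta=p/n$ and $\kappa=5$.*

*(b) Let $p$ be fixed and let the first group contain an intercept. Suppose that the vector of the other regressors is i.i.d. across observations, with a bounded density and bounded support. There is a constant $\kappa$ such that, with probability tending to one, Conditions 1 and 2 hold with this $\kappa$ and with $\eta=O(n^{-1/5})$.*

The proof is in Appendix A.3. Combining part (b) with Theorem 1 gives the next result.

**Corollary 1.** *In the setting of Proposition 2(b), with probability tending to one the realized design is such that OLS is inadmissible in model (2.1).*

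The limit concerns only the draw of $X$. For each such design the MSE comparison is exact.

For symmetric errors, which include normal errors with arbitrary variances, dominance is compatible with nearly the full gain from averaging.

**Theorem 2.** *For each $\kappa\ge1$ there are positive constants $K,\lambda,\varrho,\eta_1,c,C$, depending only on $\kappa$, with the following property. Suppose that every group $m\ge2$ has $k_m\ge3$ and satisfies Conditions 1 and 2 with $\eta\le\eta_1$. Let each error in (2.1) be symmetric about zero. Then, for every $\beta$,*

$$\mathrm{MSE}(\hat\beta_{\rm OLS})-\mathrm{MSE}(\hat\beta_{\rm S})\ge c\,\mathcal G. \tag{3.1}$$

*If also $\max_iEe_i^4\le B^2\min_i\sigma_i^4$, and $k_*=\min_{m\ge2}k_m$, then*

$$\mathrm{MSE}(\hat\beta_{\rm S})\le\inf_w\mathrm{MSE}(\hat\beta(w))+C\big(\sqrt\eta+B^{1/2}k_*^{-1/4}\big)\,\mathrm{MSE}(\hat\beta_{\rm OLS}). \tag{3.2}$$

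The proof is in Appendix A.4. The estimator does not use $B$.

## 4. Concluding remarks

For designs satisfying Conditions 1 and 2 with small enough $\eta$, exact dominance over OLS needs neither normality nor homoskedasticity. Independence and finite variances suffice, and the critical group size is three.

The results have three limits. First, the constants have not been tuned. The proof requires very small leverage and guarantees a small fraction of the oracle gain, so practical calibration remains to be done. Second, Condition 2 excludes designs such as a full set of cell dummies, in which variances that differ only between cells leave OLS efficient. Third, (3.2) is proved only for symmetric errors. We do not know whether such a bound is compatible with dominance over the whole class (2.1).

## Appendix

Below, $C$ denotes an absolute constant and $C'$ a constant depending only on $\kappa$. Their values may change from line to line. The nuclear and operator norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$.

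### A.1. Proof of Proposition 1

(a) Put $Q=UU^\top$. The leave-one-out residuals of the two models are $r_1=D_1(\hat e+Qy)$ and $r_2=D_2\hat e$. The weight $w$ on the small model is $r_2^\top(r_2-r_1)/|r_2-r_1|^2$ truncated to $[0,1]$, and the fit is $Py-wQy$.

Choose a unit vector $\nu$ in the range of $Q$ with $ND_1D_2\nu\ne0$, and let $X\beta=t\nu$. As $t\to\infty$,

$$wQy\to\omega\nu,\qquad \omega=(-\hat e^\top D_1D_2\nu)_+/|D_1\nu|^2 .$$

Since $w|r_2-r_1|\le|r_2|$ and $|Qy|\le|D_1Qy|$, we have $|wQy|\le|r_2|+|(D_2-D_1)\hat e|$. By dominated convergence, the excess MSE tends to $E\omega^2-2E(\omega\,\nu^\top e)$. This equals $E\omega^2>0$, because $\hat e$ and $\nu^\top e$ are independent.

(b) First let $e_j=\zeta$ be standard normal and let all other errors vanish. Take $\theta=tu_j/|u_j|$. Then $\sum_ic_i\hat e_i^2=\alpha\zeta^2$ with $\alpha>0$.

For large $t$ and $|\zeta|\le\sqrt t$, the correction to OLS has length $\alpha\zeta^2/(t+\sqrt{q_j}\zeta)$ in the direction of $u_j$. The event $|\zeta|>\sqrt t$ contributes an exponentially small amount. Pairing $\zeta$ with $-\zeta$ shows that $t^2$ times the excess MSE tends to $3\alpha^2+6\alpha q_j>0$.

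Fix a large $t$. By dominated convergence, the excess stays positive when the other errors are given small positive variances. ∎

### A.2. Proof of Theorem 1

Fix a group, and assume $\eta\le1/36$ and $K\ge8\kappa^2$. Put

$$a_j=\sqrt{q_j}\,e_j,\qquad \xi_j=e_ju_j,\qquad T=|a|^2,\qquad S=S(a)=\sum_j\xi_j\xi_j^\top .$$

Then $\varepsilon=\sum_j\xi_j$, $\operatorname{tr}S=T$, $|J(a)|\le T$ and $ET=V$. A superscript $(j)$ means that $e_j$ is replaced by zero. Pointwise bounds are stated for $e\ne0$, since the outcome $e=0$ contributes nothing.

**Step 1: a moment bound.** Define

$$R^2=T+|\varepsilon|^2+\frac{\|F\|^2}{\kappa^2}+\frac{|v-a|^2}{\eta},$$

$$\Phi(t)=\frac{t^4}{|\theta|^2+Kt^2},\qquad \Psi=\frac{R^2}{|\theta|^2+KR^2}.$$

By Conditions 1 and 2, $R=|\sum_jY_j|$, where the vector $Y_j$ is linear in $e_j$ and $|Y_j|\le2|a_j|$. Hence $|R-R^{(j)}|\le2|a_j|$. Also $|v|\le2R$. Since $t^2/(|z'|^2+Kt^2)$ increases in $t$, for any $K\ge1$ we have

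$$\frac{t^2}{|z'|^2+Kt^2}\le12\Psi\qquad\text{if }0<t\le2R\text{ and }|z'-\theta|\le2R. \tag{A.1}$$

We claim that

$$E\Phi(R)\le784\,E\Phi(\sqrt T)<\infty. \tag{A.2}$$

The argument is the symmetrization of Marcinkiewicz and Zygmund (1937). The function $\Phi$ is convex and increasing. Therefore $E\Phi(R)\le E\Phi(\rho\sqrt T)$, where $\rho=2|\sum_jr_jY_j|/\sqrt T$ and the $r_j$ are independent random signs. Now $\Phi(\rho t)\le(\rho^2+\rho^4)\Phi(t)$, while $E(\rho^2\mid e)\le16$ and $E(\rho^4\mid e)\le768$. Finiteness follows from $\Phi(\sqrt T)\le T/K$.

**Step 2: the rule with errors in place of residuals.** Write $b=1000$, $Z=(z,F)$, $D(Z,a)=|z|^2+\|F\|^2+K|a|^2$, and

$$G(Z,a)=\frac{S(a)^cz+bF[S(a)^\circ]+1.1\sqrt K\,|a|J(a)}{D(Z,a)},\qquad G(Z,0)=0 .$$

Abbreviate $G=G(Z,a)$ and $D=D(Z,a)$. We have $|G|\le CT/\sqrt D\le C\sqrt T$. Since $G^{(j)}$ is independent of $e_j$,

$$E\,\varepsilon^\top G=E\sum_j\xi_j^\top(G-G^{(j)})=E(I_1+I_2),$$

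where

$$I_1=\sum_j\xi_j^\top\{G(Z,a)-G(Z^{(j)},a)\},$$

$$I_2=\sum_j\xi_j^\top\{G(Z^{(j)},a)-G(Z^{(j)},a^{(j)})\}.$$

We bound both sums pointwise.

*The sum $I_1$.* The increment $Z-Z^{(j)}=(\xi_j,e_jF_j)$ has norm at most $\sqrt2\kappa|a_j|\le\sqrt D/2$. Along it the denominator changes by a factor of at most four, so the second derivative of $G$ in $Z$ is at most $CT/D^{3/2}$. Taylor's formula and Condition 2 give

$$
\begin{aligned}
I_1={}&\frac{\operatorname{tr}(S^cS)+b\|S^\circ\|^2}{D}-\frac2DG^\top Sz\\
&-\frac2D\sum_j(\xi_j^\top G)\langle F,e_jF_j\rangle+O\Big(\frac{\kappa^2T^{5/2}}{D^{3/2}}\Big).
\end{aligned}
$$

The third term is at most $C\kappa T^2\|F\|/D^{3/2}$ in absolute value. So is the contribution of $F[S^\circ]$ to the second term. By (A.1) and $D\ge KT$, these terms and the Taylor remainder are at most $C\kappa^2K^{-1/2}\Phi(R)$.

Put $\delta=\|S^\circ\|/T$. Then

$$\operatorname{tr}(S^cS)=T^2\Big(1-\frac1k-\delta^2\Big),\qquad \|S\|_{\rm op}\le T\Big(\frac1k+\delta\Big),$$

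$$S^cS\preceq T^2\Big(\frac{k-1}{k^2}+\delta\Big)I .$$

Let $s^2=|z|^2/D$ and $t^2=KT/D$, so that $s^2+t^2\le1$. The remaining part of $I_1$ is at least $T^2/D$ times

$$\Big\{1-\frac1k-\frac{2(k-1)}{k^2}s^2-\frac{2.2}{k}st\Big\}+\{(b-1)\delta^2-4\delta\}.$$

The first bracket increases in $k$ for $k\ge3$. At $k=3$ its minimum over $s^2+t^2\le1$ is $(4-\sqrt{14.89})/9>0.015$. The second bracket is at least $-4/999$. Thus

$$I_1\ge0.01\,T^2/D-C\kappa^2K^{-1/2}\Phi(R). \tag{A.3}$$

*The sum $I_2$.* Put $D_j=D(Z^{(j)},a)$, so that $D_j-D^{(j)}=Ka_j^2$. We treat the three terms of $G$ in turn. If $T^{(j)}=0$, terms carrying that factor are absent.

For the first term, $(\xi_j\xi_j^\top)^c\xi_j=0$, so $\xi_j^\top S^c=\xi_j^\top(S^{(j)})^c$. Its contribution to the $j$th summand is therefore bounded in absolute value by

$$|a_j|\,T^{(j)}|z^{(j)}|\frac{Ka_j^2}{D_jD^{(j)}}\le0.5\,\frac{|a_j|^3\sqrt{KT}}{D_j}.$$

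The contribution of the second term is bounded in absolute value by

$$b|a_j|\,\|F^{(j)}\|\Big(\frac{a_j^2}{D_j}+\frac{T^{(j)}Ka_j^2}{D_jD^{(j)}}\Big)\le\frac{2b|a_j|^3\|F^{(j)}\|}{D_j}.$$

For the third term, put $w(t)=\sqrt{Kt}/(|z^{(j)}|^2+\|F^{(j)}\|^2+Kt)$. Its contribution is

$$1.1\big[\,|a_j|^3w(T)+\xi_j^\top J(a^{(j)})\{w(T)-w(T^{(j)})\}\big].$$

We have $|d\log w/d\log t|\le1/2$. With $r^2=T^{(j)}/T$, this gives

$$T^{(j)}|w(T)-w(T^{(j)})|\le Tr(1-r)\,w(T)\le\tfrac12a_j^2w(T).$$

Since $|J(a^{(j)})|\le T^{(j)}$, the contribution is at least $0.55\,|a_j|^3\sqrt{KT}/D_j$.

Add the three bounds, and use $2bf\le0.05\sqrt{KT}+20b^2f^2/\sqrt{KT}$ with $f=\|F^{(j)}\|\le2\kappa R$. Since $\sum_j|a_j|^3\le T^{3/2}$, and $T/D_j\le12\Psi$ by (A.1),

$$I_2\ge-C\kappa^2K^{-1/2}\Phi(R). \tag{A.4}$$

Finally, $D\le2(|\theta|^2+KT)+3\kappa^2R^2$. The inequality $1/(x+x')\ge1/x-x'/x^2$ gives

$$T^2/D\ge\tfrac12\Phi(\sqrt T)-C\kappa^2K^{-1}\Phi(R).$$

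By (A.2)–(A.4), we can fix $K=K_0\kappa^4$ with $K_0$ absolute so that

$$E\,\varepsilon^\top G\ge0.004\,E\Phi(\sqrt T). \tag{A.5}$$

**Step 3: the covariance estimator.** Condition 1 implies $h_j\le\sqrt\eta$. Write $N\odot N=I-H$, where $H=2\operatorname{diag}(h_j)-P\odot P$. Then $\sum_i|H_{ji}|q_i\le3\sqrt\eta\,q_j$. The Neumann series for $(I-H)^{-1}$ therefore converges, and $\tilde S=\sum_i\hat e_i^2B_i$ with

$$B_i=\sum_j\{(N\odot N)^{-1}\}_{ij}u_ju_j^\top,\qquad \|B_i-u_iu_i^\top\|_*\le6\sqrt\eta\,q_i .$$

In particular $\|B_i\|_*\le2q_i$, and

$$\|\tilde S-\hat S\|_*\le6\sqrt\eta\,|v|^2,\qquad \|\hat S-S\|_*\le|v-a|(|v|+|a|)\le3\sqrt\eta\,R^2. \tag{A.6}$$

Expand $\tilde S=\sum_{l,j}e_le_jA_{lj}$, where $A_{lj}=\sum_iN_{il}N_{ij}B_i$. By construction $A_{jj}=u_ju_j^\top$. For $l\ne j$,

$$A_{lj}=-P_{lj}(B_l+B_j)+\sum_iP_{il}P_{ij}B_i .$$

Condition 1 gives $|P_{lj}|q_l\le\sqrt{\eta q_lq_j}$. With the Cauchy–Schwarz inequality, $\|A_{lj}\|_*\le6\sqrt{\eta q_lq_j}$. Moreover, by (A.6),

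$$\Delta:=(\tilde S-S)^c=\sum_{l\ne j}e_le_jA_{lj}^c\qquad\text{satisfies}\qquad\|\Delta\|_{\rm op}\le C\sqrt\eta\,R^2 . \tag{A.7}$$

**Step 4: returning to residuals.** Put $W=1/(|\theta|^2+R^2)$. We first show that

$$|g-G-W\Delta\theta|\le C'\sqrt\eta\,R^3W. \tag{A.8}$$

Suppose $|\theta|\le2R$, so that $R^3W\ge R/5$. Write

$$g=G(Z,v)+(\tilde S-\hat S)^cz/D(Z,v).$$

The derivative of $G(Z,a)$ in $a$ has norm at most $C|a|/\sqrt{D(Z,a)}\le C$. By (A.6) and (A.7), both $|g-G|$ and $|W\Delta\theta|$ are at most $C\sqrt\eta\,R$.

Suppose instead $|\theta|>2R$. The denominators $D(Z,v)$ and $D(Z,a)$ are at least $|\theta|^2/4$, and they differ by at most $C'\sqrt\eta\,R^2$. The second and third terms of the numerator are at most $C'R^3$, and they change by at most $C'\sqrt\eta\,R^3$ when $a$ is replaced by $v$. Hence

$$|g-G-\Delta z/D(Z,v)|\le C'\sqrt\eta\,R^3/|\theta|^2 .$$

Also $|z/D(Z,v)-W\theta|\le C'R/|\theta|^2$. With (A.7), this proves (A.8).

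The term $W\varepsilon^\top\Delta\theta$ is too large to bound pointwise, so we use independence twice. Assume $\theta\ne0$, as otherwise the term is zero. We have

$$|W-W^{(j)}|\le8|a_j|R\,WW^{(j)},\qquad |\theta|(R^{(j)})^2W^{(j)}\le2R. \tag{A.9}$$

Since $W^{(l)}\Delta^{(l)}$ is bounded and independent of $e_l$,

$$E(W\varepsilon^\top\Delta\theta)=E\sum_l\xi_l^\top\Delta^{(l)}\theta\,(W-W^{(l)})+E\,W\sum_l\xi_l^\top(\Delta-\Delta^{(l)})\theta .$$

By (A.7) and (A.9), the first sum is at most $C\sqrt\eta\,R^4W$ in absolute value. The second sum equals $\sum_je_j\ell_j$, where

$$\ell_j=2\sum_{l\ne j}e_l^2u_l^\top A_{lj}^c\theta,\qquad |\ell_j|\le C\sqrt{\eta q_j}\,(R^{(j)})^2|\theta| .$$

The variable $\ell_jW^{(j)}$ is bounded and independent of $e_j$. The second expectation therefore equals $E\sum_je_j\ell_j(W-W^{(j)})$. By (A.9), it too is at most $C\sqrt\eta\,E(R^4W)$ in absolute value.

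Since $R^4W\le K\Phi(R)$, we conclude from (A.2) and (A.8) that

$$|E\,\varepsilon^\top(g-G)|\le C'\sqrt\eta\,E\Phi(\sqrt T).$$

For $\eta\le\eta_0(\kappa)$, (A.5) now gives $E\,\varepsilon^\top g\ge0.003\,E\Phi(\sqrt T)$.

**Step 5: conclusion.** By (2.4), (A.1) and (A.6), $|g|^2\le C|v|^4/D(Z,v)\le C\Phi(R)$. Hence, for $\lambda\le\lambda_0$,

$$E(2\lambda\varepsilon^\top g-\lambda^2|g|^2)\ge\frac{\lambda}{200}E\Phi(\sqrt T)\ge\frac{\lambda}{200}\,\frac{V^2}{|\theta|^2+KV}. \tag{A.10}$$

The last step is Jensen's inequality for the convex function $t\mapsto t^2/(|\theta|^2+Kt)$. Summing over groups in (2.2) proves the theorem. ∎

### A.3. Proof of Proposition 2

(a) The columns of $X$ are orthogonal, so $U$ consists of the columns of the group divided by $\sqrt n$. Thus $q_j=k/n$ and $h_j=p/n$, which gives $\eta=p/n$.

Let $A'$ be the off-diagonal part of $A$. Since $\operatorname{tr}A=0$, we have $u_j^\top Au_j=u_j^\top A'u_j$. Set

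$$F_j[A]=\frac{k}{k-2}\Big\{\frac{u_j^\top A'u_j}{q_j}u_j-\frac2kA'u_j\Big\}.$$

The second identity of Condition 2 is immediate. The first follows by expanding the products of columns. The maps $A\mapsto(u_j^\top A'u_j/q_j)u_j$ and $A\mapsto A'u_j$ have squared norms at most $q_j$ and $(k-1)q_j/2$. Therefore $\|F_j\|\le5\sqrt{q_j}$ for $k\ge3$.

(b) Let $\psi_j^\top$ be the rows of the Gram–Schmidt orthonormalization of $X$. Then $u_j=\Pi\psi_j$ for a $k\times p$ coordinate selector $\Pi$, and $h_j=|\psi_j|^2$. For $k\times p$ matrices $\Gamma$, define

$$\mathcal L\Gamma=\sum_j\frac{(q_jI-u_ju_j^\top)\Gamma\psi_j\psi_j^\top}{h_j},\qquad \mathcal B(A)=\sum_j\frac{u_j^\top Au_j}{q_j}u_j\psi_j^\top .$$

The operator $\mathcal L$ is positive semidefinite, and $\mathcal L\Pi=0$. Also $\langle\mathcal B(A),\Pi\rangle=\operatorname{tr}A=0$ and $\|\mathcal B(A)\|\le\sqrt{kp}\,\|A\|$.

Let $\gamma_n$ be the smallest eigenvalue of $\mathcal L$ on the orthogonal complement of $\Pi$. If $\gamma_n>0$, solve $\mathcal L\Gamma(A)=\mathcal B(A)$ on that complement and put

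$$F_j[A]=\frac{u_j^\top Au_j}{q_j}u_j-\frac{(q_jI-u_ju_j^\top)\Gamma(A)\psi_j}{h_j}.$$

Both identities of Condition 2 hold, and $\|F_j\|\le k(1+\sqrt{kp}/\gamma_n)\sqrt{q_j}$.

Now $\sqrt n\,\psi_j=L_nx_j$, where $L_n=L+O_p(n^{-1/2})$ and $L$ is nonsingular. By the law of large numbers, $\mathcal L$ converges in probability to its population version. A matrix $\Gamma$ lies in the kernel of the limit only if $\Gamma Lx$ is parallel to $\Pi Lx$ almost surely. Because the regressors have a density, this is a polynomial identity. The coordinates of $\Pi Lx$ are $k\ge3$ linearly independent linear forms, so $\Gamma$ must be a multiple of $\Pi$. Thus $\gamma_n$ has a positive limit, which gives Condition 2.

The bounded density and support give $\Pr(|\Pi Lx|\le t)=O(t^k)$. Since $k\ge3$, we have $\min_j|\Pi Lx_j|\ge n^{-2/5}$ with probability tending to one. The same then holds for the bound $\min_jq_j\ge n^{-9/5}/4$. Finally, $\sum_iq_iP_{ij}^2\le(\max_ih_i)^2=O(n^{-2})$ with probability tending to one. This gives Condition 1. ∎

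### A.4. Proof of Theorem 2

Take $K$ as in Theorem 1, $\lambda\le\min(\lambda_0,1)$, $\varrho\le1$ and $\eta\le\eta_0(\kappa)$. Fix a group and condition on $|e_1|,\dots,|e_n|$. The signs are independent and symmetric, so (A.10) holds conditionally. Until the last paragraph, expectations are conditional.

By scale equivariance we may take $T=1$, the case $T=0$ being trivial. Then $R\ge1$. By the Khintchine–Kahane inequality, each fixed moment of $R$ is bounded by an absolute constant.

Put $\omega=1/(1+|\theta|^2)$ and $s=\|S\|\le1$. Let $\chi$ be the indicator of the event in (2.5), which is unchanged when $e$ is replaced by $-e$. Let $\Gamma_0$ and $\Gamma_1$ be the gains $2\varepsilon^\top f-|f|^2$ of $f=\lambda g$ and $f=g^{\rm R}$, each averaged over $e$ and $-e$. The gain of the switching rule is

$$\Gamma=E\Gamma_0+E\chi(\Gamma_1-\Gamma_0),\qquad\text{and}\qquad E\Gamma_0\ge\frac{\lambda\omega}{200K}\ \text{ by (A.10)}.$$

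Apply the mean value theorem between $z_\pm=\theta\pm\varepsilon$ to $g^{\rm R}$ and to the first term of $g$, and bound the other two terms of $g$ directly. By (A.1),

$$|\Gamma_0|\le C'\lambda R^4\omega,\qquad |\Gamma_1|\le CR^4\omega. \tag{A.11}$$

With $\tau=|v|^2$ and $H_\pm=\max(|z_\pm|^2,\tau)$,

$$\Gamma_1=\sum_\pm\Big\{\frac{\tau(|\varepsilon|^2\pm\varepsilon^\top\theta)}{H_\pm}-\frac{\tau^2|z_\pm|^2}{2H_\pm^2}\Big\}.$$

Let $d=\big||\varepsilon|^2-1\big|+|\tau-1|+\sqrt\omega\,|\varepsilon^\top\theta|$. Both $\omega H_\pm$ and $\omega|z_\pm|^2$ are $1+O(d)$, and $|H_+-H_-|\le4|\varepsilon^\top\theta|$. Hence $|\Gamma_1-\omega|\le Cd\omega$ when $d$ is below a small absolute constant. By (A.11), $|\Gamma_1-\omega|\le CdR^4\omega$ in all cases.

We have $\operatorname{Var}|\varepsilon|^2\le2s^2$ and $\omega E(\varepsilon^\top\theta)^2\le s$. Also $|\tau-1|\le3\sqrt\eta R^2$ by (A.6). Therefore

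$$E|\Gamma_1-\omega|\le C(\sqrt s+\sqrt\eta)\,\omega. \tag{A.12}$$

If $s\le2\varrho$, use

$$\chi(\Gamma_1-\Gamma_0)\ge-|\Gamma_1-\omega|-(\Gamma_0-\omega)_+\ge-|\Gamma_1-\omega|-\Gamma_0^2/(4\omega).$$

If $s>2\varrho$, then by (A.6) the event $\chi=1$ forces $R^2\ge\varrho/(6\sqrt\eta)$. By (A.11) and (A.12), in both cases

$$\frac\Gamma\omega\ge\frac{\lambda}{200K}-C'\Big(\lambda^2+\sqrt\varrho+\frac{\sqrt\eta}{\varrho}\Big).$$

Choose $\lambda$, then $\varrho$, then $\eta_1$ small enough that $\Gamma\ge\lambda\omega/(400K)$.

If $s\le\varrho/2$, the event $\chi=0$ forces $R^2\ge\varrho/(12\sqrt\eta)$. Then (A.11) and (A.12) give

$$\Gamma\ge\omega\{1-C'(\sqrt s+\sqrt\eta)\}.$$

After enlarging $C'$, this also holds for $s>\varrho/2$, because $\Gamma\ge0$. Restoring the scale, we have shown that

$$\Gamma\ge\frac{\lambda}{400K}\,\frac{T^2}{T+|\theta|^2}\qquad\text{and}\qquad \Gamma\ge\frac{T^2}{T+|\theta|^2}-C'\big(\sqrt{T\|S\|}+\sqrt\eta\,T\big).$$

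Now remove the conditioning. Jensen's inequality gives $E\{T^2/(T+|\theta|^2)\}\ge V^2/(V+|\theta|^2)$, so the first bound and (2.2) prove (3.1). Under the fourth-moment assumption,

$$E\|S\|^2=\sum_{i,j}(u_i^\top u_j)^2E(e_i^2e_j^2)\le k\max_iEe_i^4\le B^2V^2/k .$$

Hence $E\sqrt{T\|S\|}\le B^{1/2}k^{-1/4}V$. The second bound, with (2.2), (2.3) and $\sum_{m\ge2}V_m\le\mathrm{MSE}(\hat\beta_{\rm OLS})$, proves (3.2). ∎
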